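\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=25mm]{geometry}

\newtheorem{criterion}{Criterion}[section]
\newtheorem{method}{Method}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{A Direct Proof of the Version-Robust Method for Identifying Minimal Sufficient Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a sufficient statistic, with values in a separable measurable space, for a dominated model on an analytic Borel space. \citet{CP2026} proved that $T$ is minimal sufficient provided that $T(x)=T(y)$ whenever the likelihoods at $x$ and $y$ are proportional on a fixed countable set of parameters. We give a short proof that compares $T$ directly with an arbitrary sufficient statistic. It rests on two classical facts, the Neyman--Fisher factorization theorem and the measurability of analytic sets, and we reprove what it needs of both. Minimal sufficient $\sigma$-algebras, Blackwell's theorem and topologies on the parameter space are no longer required. The argument also allows the hypothesis to fail on a null set, and it yields the companion methods for approximable densities and for exponential families.
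\end{abstract}

\section{Introduction}
\label{sec:intro}

A sufficient statistic $T$ is minimal when it can be recovered from every other one: for each sufficient $S$ there must be a measurable map $\phi$ with $T=\phi(S)$ almost surely under every law of the model. This definition refers to all sufficient statistics at once, so in practice one looks for a condition that can be read off the densities $f_\theta$, $\theta\in\Theta$. The best known condition descends from \citet{LS1950} and is usually taught in the following form; see, e.g., \citet[Theorem 2.29]{Schervish1995}.

\begin{criterion}
\label{crit}
Suppose that two sample points $x,y$ share the same value of $T$ exactly when $\theta\mapsto f_\theta(y)$ is a positive multiple of $\theta\mapsto f_\theta(x)$. Then $T$ is minimal sufficient.
\end{criterion}

The customary argument for minimality is brief. A sufficient $S$ gives a factorization $f_\theta=g_\theta(S)h$. Points with the same value of $S$ then have proportional likelihoods, and so $T$ is a function of $S$. This argument has two gaps: the factorization holds only outside a null set that depends on $\theta$, and the function obtained at the end need not be measurable. In fact, Criterion~\ref{crit} is false without further hypotheses. Its dependence on the versions of the densities was noticed by \citet{BHP1976}, and \citet{Sato1996} gave conditions that make it valid on Euclidean spaces.

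The main result of \citet{CP2026}, their Method 3.1, is a valid substitute on analytic Borel sample spaces. There $T$ is assumed to be sufficient, and proportionality is tested on a countable set $\Theta_0\subseteq\Theta$. Their proof, the only one we know in this generality, enlarges $\Theta_0$ and takes its closure in total variation. It then builds a minimal sufficient $\sigma$-algebra for the resulting submodel, converts it into a minimal sufficient statistic, expresses $T$ through that statistic, and returns to the full model. Eleven preliminary statements enter (their Propositions 4.1, 4.2 and 4.4--4.9, Lemma 4.1, and Corollaries 4.1 and 4.2). These draw on the existence theorem for minimal sufficient $\sigma$-algebras \citep{Bahadur1954}, on the theorem of \citet{Blackwell1956} about countably generated sub-$\sigma$-algebras, and on Lusin's theorem that analytic sets are universally measurable.

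In this paper we keep the customary argument and close its two gaps. Given a sufficient $S$, we take the factors $g_\theta$ belonging to $S$ itself and form the sequence $U=(g_\theta(S))_{\theta\in\Theta_0}$. On a single set of full probability, $U$ determines $T$. The preimages of measurable sets under the map $U(x)\mapsto T(x)$ are images of measurable sets under $U$, so Lusin's theorem makes this map measurable once a null set is removed. That is the whole proof. No auxiliary statistic, $\sigma$-algebra or submodel has to be examined for sufficiency or minimality.

Our contribution is this route; its ingredients are known. That a countable $\Theta_0$ leaves only one exceptional null set is pointed out by \citet{CP2026} as the motivation for their method. Our Lemma~\ref{lem} is a variant of their Corollary 4.2. They derive that corollary from the theorems of Blackwell and Lusin, the Doob--Dynkin lemma and an embedding into the real line. We obtain it from Lusin's theorem alone, by the familiar device of making a map constant off a Borel set, which also appears in their Lemma 4.1.

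Section~\ref{sec:counter} shows that each of the two gaps can invalidate the criterion. Section~\ref{sec:methods} states the main method and its two companions, and Section~\ref{sec:proofs} proves them. Appendix~\ref{sec:background} contains the definitions and the classical proofs. We write $\N=\{0,1,2,\ldots\}$, use square brackets for images and preimages, and give $\R^\N$ its product topology and Borel $\sigma$-algebra.

\section{Counterexamples}
\label{sec:counter}

The two constructions below explain the hypotheses of Method~\ref{meth:main}; the proofs do not depend on them. The first is a reduced form of Counterexample 2.1 of \citet{CP2026} and concerns the null sets.

\begin{counterexample}
Take $\X=\Theta=[0,1]$ and the Lebesgue densities $f_\theta:=\mathbf{1}_{[0,1]\setminus\{\theta\}}$. For $x\neq y$ we have $f_y(y)=0$ and $f_y(x)=1$, so the identity satisfies the hypothesis of Criterion~\ref{crit}. It is not minimal sufficient, because all the laws coincide and a constant statistic is therefore sufficient.
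\end{counterexample}

The second concerns measurability and has only two parameter values. It is in the spirit of the examples of \citet{LR1972}, which distinguish minimality of a statistic from minimality of its $\sigma$-algebra.

\begin{counterexample}
\label{ex:nonmeas}
Let $Q$ be a Borel probability measure on $[0,1]$, with outer measure $Q^*$, and let $A\subseteq[0,1]$ be non-measurable for the completion of $Q$. Give $\X:=A$ the trace of the Borel $\sigma$-algebra. On it, $Q^*$ is a finite non-zero measure $\mu$. Consider the $\mu$-densities $f_\theta(x):=k_\theta(1+\theta x)$, $\theta\in\{0,1\}$, with normalizing constants $k_\theta$. Since $f_1/f_0$ is injective, the identity $T:A\to A$ satisfies the hypothesis of Criterion~\ref{crit}. Both $T$ and the inclusion $S:A\to[0,1]$ are sufficient, as each generates the whole $\sigma$-algebra.

Suppose that $T=\phi(S)$ $P_0$-a.e.\ for a measurable $\phi:[0,1]\to A$. Then $C:=\{s:\phi(s)=s\}$ is a Borel subset of $[0,1]$ with $C\subseteq A$ and $Q^*(A\setminus C)=0$, contrary to the choice of $A$. Hence $T$ is not minimal sufficient.
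\end{counterexample}

If $A$ were an analytic set, all the hypotheses of Method~\ref{meth:main} would hold in Counterexample~\ref{ex:nonmeas}. The method therefore implies Lusin's theorem for subsets of $[0,1]$. In this sense, the one fact about analytic sets that we use is unavoidable.

\section{Version-Robust Methods}
\label{sec:methods}

Throughout this section, $(\X,\Sigma,\{P_\theta\}_{\theta\in\Theta})$ is a statistical model on an analytic Borel space, $\mu$ is a $\sigma$-finite measure on $\Sigma$, and each $P_\theta$ has a given density $f_\theta:\X\to\R$ with respect to $\mu$. For $x\in\X$ and $\Theta'\subseteq\Theta$, put
\[
D(x,\Theta'):=\big\{y\in\X:\text{for some } c\in(0,\infty),\ f_\theta(y)=c f_\theta(x)\text{ for all }\theta\in\Theta'\big\}.
\]
The three methods are numbered as in \citet{CP2026}.

\begin{method}
\label{meth:main}
Let $T$ be a sufficient statistic with values in a countably generated space $(\T,\Sigma_\T)$. Let $\Theta_0\subseteq\Theta$ be non-empty and countable, and let $\X_0\in\Sigma$ satisfy $P_\theta(\X_0)=1$ for all $\theta\in\Theta$. If
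\begin{equation}
\label{eq:hyp}
y\in D(x,\Theta_0)\ \Longrightarrow\ T(x)=T(y)\qquad\text{for all }x,y\in\X_0,
\end{equation}
then $T$ is minimal sufficient.
\end{method}

The original statement is the case in which $\X_0=\X$ and $(\T,\Sigma_\T)$ is separable. The set $\X_0$ costs nothing in the proof. It is convenient in the following model, for which \citet[Example 3.5]{CP2026} first have to modify the statistic.

\begin{example}
On $\R^2$, consider $f_\theta(x)=(4/\pi)\theta^3x_1^2x_2^2e^{-\theta T(x)}$, $\theta>0$, where $T(x):=x_1^2+x_2^2$. The factorization theorem shows that $T$ is sufficient. On $\X_0:=\{x:x_1x_2\neq0\}$ we have $f_2/f_1=8e^{-T}$. Thus \eqref{eq:hyp} holds with $\Theta_0=\{1,2\}$, and $T$ is minimal sufficient.
\end{example}

The next method is Cavalcante and Patriota's extension of the result of \citet{Sato1996}. Here sufficiency is part of the conclusion.

\begin{method}
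\label{meth:sato}
Let $T$ be a statistic with values in a separable measurable space $(\T,\Sigma_\T)$, and let $\Theta_0\subseteq\Theta$ be non-empty and countable. Assume that every $\theta\in\Theta$ admits a sequence $(\vartheta_j)$ in $\Theta_0$ such that $(f_{\vartheta_j})$ converges in $\R$ $\mu$-a.e., with $f_\theta$ equal to the limit at each point of convergence and to $0$ at all other points. If, for all $x,y\in\X$, the conditions $T(x)=T(y)$ and $y\in D(x,\Theta)$ are equivalent, then $T$ is minimal sufficient.
\end{method}

The last method, which they base on \citet[Proposition 1.6.9]{Pfanzagl1994}, treats exponential families.

\begin{method}
\label{meth:exp}
Let $T:\X\to\R^k$ and $h:\X\to\R$ be measurable, and let $\eta:\Theta\to\R^k$ and $b:\Theta\to\R$ be such that, for each $\theta\in\Theta$,
\begin{equation}
\label{eq:exp}
f_\theta=e^{\langle\eta(\theta),T\rangle-b(\theta)}h\qquad\mu\text{-a.e.}
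\end{equation}
If $a=0$ is the only vector in $\R^k$ for which $\theta\mapsto\langle a,\eta(\theta)\rangle$ is constant, then $T$ is minimal sufficient.
\end{method}

\section{Proofs}
\label{sec:proofs}

We first state the two classical facts. Appendix~\ref{sec:background} proves the parts of them needed for Method~\ref{meth:main}, namely the ``only if'' half of the first and all of the second.

\begin{proposition}[Neyman--Fisher Factorization Theorem]
\label{prop:NF}
Let a model on an arbitrary measurable space $(\X,\Sigma)$ have densities $f_\theta$ with respect to a $\sigma$-finite measure $\mu$. A statistic $S$ with values in an arbitrary measurable space $\mathcal S$ is sufficient if and only if there are measurable functions $h:\X\to[0,\infty)$ and $g_\theta:\mathcal S\to[0,\infty)$ such that, for each $\theta\in\Theta$, $f_\theta=g_\theta(S)h$ $\mu$-a.e.
\end{proposition}

This form is due to \citet{HS1949} and \citet{Bahadur1954}; see also \citet[Corollary 2.6.1]{LRomano2005}.

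\begin{proposition}[Lusin]
\label{prop:lusin}
Let $(\X,\Sigma)$ be an analytic Borel space, $U:\X\to\R^\N$ a measurable function, and $Q$ a finite Borel measure on $\R^\N$. For each $E\in\Sigma$ there is a Borel set $N$ such that $Q(N)=0$ and $U[E]\setminus N$ is Borel.
\end{proposition}

See \citet[Corollary 8.4.3 and Lemma 8.6.1]{Cohn2013}. We need one consequence of it.

\begin{lemma}
\label{lem}
Let $\mu$ be a $\sigma$-finite measure on an analytic Borel space $(\X,\Sigma)$, and let $G\in\Sigma$. Let $U:\X\to\R^\N$ and $T:\X\to\T$ be measurable, where $(\T,\Sigma_\T)$ is non-empty and countably generated. If $T(x)=T(y)$ for all $x,y\in G$ with $U(x)=U(y)$, then there is a measurable $\psi:\R^\N\to\T$ such that $T=\psi(U)$ $\mu$-a.e.\ on $G$.
\end{lemma}

\begin{proof}
Only the null sets of $\mu$ matter, so we may take $\mu$ finite. Let $B_0=\T,B_1,B_2,\ldots$ generate $\Sigma_\T$. Apply Proposition~\ref{prop:lusin}, with $Q:=\mu\circ U^{-1}$, to each set $G\cap T^{-1}[B_n]$, and let $N$ be the union of the resulting null sets. Then $Q(N)=0$ and every
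\[
C_n:=U\big[G\cap T^{-1}[B_n]\big]\setminus N
\]
is Borel. For $u\in C_0$, let $\psi(u)$ be the common value of $T$ on $\{x\in G:U(x)=u\}$, and let $\psi$ be constant off $C_0$. Each $\psi^{-1}[B_n]$ is either $C_n$ or $C_n\cup(\R^\N\setminus C_0)$, so $\psi$ is measurable. Finally, $T=\psi(U)$ on $G\setminus U^{-1}[N]$, and $\mu(U^{-1}[N])=Q(N)=0$.
\end{proof}

\begin{proof}[Proof of Method~\ref{meth:main}]
Let $S:\X\to\mathcal S$ be any sufficient statistic, and take $g_\theta$ and $h$ from Proposition~\ref{prop:NF}. Write $\Theta_0=\{\theta_n:n\in\N\}$, allowing repetitions, and set
\begin{gather*}
g:=(g_{\theta_n})_{n\in\N}:\mathcal S\to\R^\N,\qquad U:=g(S),\\
G:=\big\{x\in\X_0: h(x)>0\text{ and }f_{\theta_n}(x)=g_{\theta_n}(S(x))h(x)\text{ for all }n\big\}.
\end{gather*}
For every $\theta\in\Theta$, the factorization gives $P_\theta(h=0)=0$, and the countably many equalities defining $G$ hold $\mu$-a.e. Hence $P_\theta(G)=1$.

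If $x,y\in G$ and $U(x)=U(y)$, then
\[
f_{\theta_n}(y)=\frac{h(y)}{h(x)}\,f_{\theta_n}(x)\qquad\text{for all }n,
\]
so $T(x)=T(y)$ by \eqref{eq:hyp}. Lemma~\ref{lem} provides a measurable $\psi$ with $T=\psi(U)$ $\mu$-a.e.\ on $G$. Therefore $T=(\psi\circ g)(S)$ $P_\theta$-a.e.\ for every $\theta\in\Theta$, and the sufficient statistic $T$ is minimal.
\end{proof}

The main result is now proved, and we turn to its two companions.

\begin{proof}[Proof of Method~\ref{meth:sato}]
Suppose that $f_\vartheta(y)=cf_\vartheta(x)$ for all $\vartheta\in\Theta_0$, with $c\in(0,\infty)$. Along any sequence $(\vartheta_j)$ in $\Theta_0$, the values $f_{\vartheta_j}(x)$ and $f_{\vartheta_j}(y)$ either both converge in $\R$ or both fail to. In either case the approximation hypothesis gives $f_\theta(y)=cf_\theta(x)$ for each $\theta\in\Theta$, and so $T(x)=T(y)$. Thus \eqref{eq:hyp} holds with $\X_0=\X$, and by Method~\ref{meth:main} only the sufficiency of $T$ remains to be shown.

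Write $\Theta_0=\{\theta_n:n\in\N\}$, let $(B_n)_{n\in\N}$ generate $\Sigma_\T$, and set
\[
m:=\sum_{n\in\N}2^{-n}|f_{\theta_n}|,\qquad G:=\{0<m<\infty\},\qquad U:=(\mathbf 1_{B_n}(T))_{n\in\N}.
\]
Fix $\theta\in\Theta$, and let $r_\theta$ equal $|f_\theta|/m$ on $G$ and $0$ elsewhere. The $B_n$ separate the points of $\T$, because singletons are measurable. So, for $x,y\in G$, the equality $U(x)=U(y)$ gives $T(x)=T(y)$, then $y\in D(x,\Theta)$, and then $r_\theta(x)=r_\theta(y)$. Apply Lemma~\ref{lem} with $r_\theta$ in place of $T$. As $U$ is a measurable function of $T$, we obtain a measurable $g_\theta:\T\to[0,\infty)$ with $r_\theta=g_\theta(T)$ $\mu$-a.e.\ on $G$.

The integrable function $m$ is finite $\mu$-a.e., and $f_\theta$ vanishes on $\{m=0\}$ by the approximation hypothesis. Hence $f_\theta=g_\theta(T)h$ $\mu$-a.e., where $h$ equals $m$ on $G$ and $0$ elsewhere. By Proposition~\ref{prop:NF}, $T$ is sufficient.
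\end{proof}

\begin{proof}[Proof of Method~\ref{meth:exp}]
The conclusion does not depend on the versions of the densities, so we may assume that $h\geq0$ and that \eqref{eq:exp} holds everywhere. Proposition~\ref{prop:NF} shows that $T$ is sufficient. Fix $\theta_0\in\Theta$. No non-zero vector is orthogonal to all the differences $\eta(\theta)-\eta(\theta_0)$, so there are $\theta_1,\ldots,\theta_k$ for which these differences span $\R^k$. Put $\Theta_0:=\{\theta_0,\ldots,\theta_k\}$ and $\X_0:=\{h>0\}$. For $x,y\in\X_0$ with $y\in D(x,\Theta_0)$, taking logarithms gives
\[
\langle\eta(\theta_j)-\eta(\theta_0),\,T(y)-T(x)\rangle=0,\qquad j=1,\ldots,k.
\]
Hence $T(x)=T(y)$, and Method~\ref{meth:main} applies.
\end{proof}

\appendix
\section{Measure-Theoretic Background}
\label{sec:background}

Our terminology agrees with that of \citet{CP2026}.

\begin{definition}
A \emph{statistical model} is a measurable space $(\X,\Sigma)$ with a non-empty family $\{P_\theta\}_{\theta\in\Theta}$ of probability measures. A \emph{statistic} is a measurable map from $\X$ into any measurable space. A statistic $S$ is \emph{sufficient} if every $E\in\Sigma$ admits a measurable real function $\kappa_E$ such that $\kappa_E(S)$ is a version of $P_\theta(E\mid S)$ for all $\theta$. A sufficient statistic $T$ is \emph{minimal sufficient} if every sufficient $S$ admits a measurable map $\phi$, from the codomain of $S$ to that of $T$, such that $T=\phi(S)$ $P_\theta$-a.e.\ for all $\theta$.
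\end{definition}

\begin{definition}
A \emph{Polish space} is a separable, completely metrizable topological space, possibly empty. We call a measurable space \emph{countably generated} if some sequence of sets generates its $\sigma$-algebra, and \emph{separable} if, in addition, its singletons are measurable. An \emph{analytic Borel space} is a separable measurable space that is the image of a Polish space under a Borel measurable map.
\end{definition}

The two proofs below are the standard ones. We include them so that Method~\ref{meth:main} can be checked from basic measure theory. The first follows \citet{HS1949}, and the second is the usual capacitability argument associated with Choquet.

\begin{proof}[Proof of the ``only if'' half of Proposition~\ref{prop:NF}]
Let $\nu$ be a finite measure with the same null sets as $\mu$. Choose a sequence $(\vartheta_n)_{n\in\N}$ in $\Theta$ for which $W:=\bigcup_n\{f_{\vartheta_n}>0\}$ has maximal $\nu$-measure; the supremum is attained by merging countably many sequences. Put $P:=\sum_n2^{-n-1}P_{\vartheta_n}$. Maximality gives $P_\theta(W)=1$ for every $\theta$, and $P(E)=0$ implies $\mu(E\cap W)=0$. Thus $P_\theta\ll P\ll\mu$, and we may take finite non-negative versions of
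\[
h:=\frac{dP}{d\mu},\qquad g_\theta:=\frac{d(P_\theta\circ S^{-1})}{d(P\circ S^{-1})}.
\]
For $E\in\Sigma$, truncate $\kappa_E$ to have values in $[0,1]$. Summing over the $\vartheta_n$ shows that $\kappa_E(S)$ is also a version of $P(E\mid S)$. Consequently,
\[
P_\theta(E)=\int\kappa_E(S)\,dP_\theta=\int\kappa_E(S)g_\theta(S)\,dP=\int_Eg_\theta(S)\,dP=\int_Eg_\theta(S)h\,d\mu,
\]
and so $f_\theta=g_\theta(S)h$ $\mu$-a.e.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lusin}]
Call a subset of a Polish space \emph{analytic} if it equals $v[Z]$ for a Polish space $Z$ and a continuous map $v$. Closed sets are analytic. A countable union of analytic sets $v_n[Z_n]$ is a continuous image of the disjoint sum of the $Z_n$. Their intersection is a continuous image of the closed set $\{z\in\prod_nZ_n:v_n(z_n)=v_0(z_0)\text{ for all }n\}$. Hence open sets are analytic, and the analytic sets with analytic complement form a $\sigma$-algebra containing all Borel sets. Now let $\pi:\mathcal Y\to\X$ be a measurable surjection with $\mathcal Y$ Polish. The set $A:=U[E]$ is the projection of the Borel set
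\[
\{(y,u)\in\mathcal Y\times\R^\N:\pi(y)\in E,\ u=U(\pi(y))\}.
\]
So $A=v[Z]$ for a complete separable metric space $Z$ and a continuous map $v$.

Let $0\leq c<Q^*(A)$, and recall that the outer measure $Q^*$ is continuous along increasing unions. By separability we can choose inductively $Z=F_0\supseteq F_1\supseteq\cdots$ so that, for $n\geq1$, the set $F_n$ is covered by finitely many balls of radius $1/n$ and $Q^*(v[F_n])>c$. The closed set $K:=\bigcap_n\overline{v[F_n]}$ then has $Q(K)\geq c$. Given $u\in K$, pick $z_n\in F_n$ with $v(z_n)\to u$. The sequence $(z_n)$ is totally bounded, so a subsequence converges to some $z\in Z$, and $v(z)=u$. Thus $K\subseteq A$.

A countable union of such sets $K$ gives a Borel set $C\subseteq A$ with $Q(C)=Q^*(A)$; if $Q^*(A)=0$, take $C=\emptyset$. Choose a Borel set $H\supseteq A$ with $Q(H)=Q^*(A)$. Then $N:=H\setminus C$ is $Q$-null and $A\setminus N=C$.
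\end{proof}

\end{document}
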